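\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\dist}{\operatorname{dist}}

\title{Linked datasets that resist extra width and folding\\ in deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linked compact sets in $\R^n$ cannot be classified by networks of width $n$ with monotone activations, whereas ReLU networks of width $n+1$ classify every pair of disjoint compact sets. We show that the extra neuron has to be kept through many consecutive layers. If $n\ge16\cdot3^{\ell-1}+10$, there are two disjoint polyhedra in $\R^n$ that no ReLU network of width $n+1$ classifies, whatever its depth, unless more than $\ell$ consecutive layers have $n+1$ neurons. The same construction obstructs layers that fold each line of a parallel family into at most $D$ monotone pieces. For these layers we determine the least dimension of unclassifiable data to within two; it is approximately $\frac{D+1}{D+2}\,n$.
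\end{abstract}

\section{Introduction}

A deep neural network (DNN) used for classification is a dimension reduction map. It sends data in $\R^n$ to a space of lower dimension, and it must not merge points with different labels. We say that a map $F$ \emph{classifies} two compact sets $A,B\subset\R^n$ if $F(A)\cap F(B)=\emptyset$.

Yang \cite{Yang} proved, for ReLU and a class of related activations, that no DNN of width at most $n$ with fewer than $n$ outputs classifies a link pair of nonzero degree. Ren and Lim \cite{RenLim} proved such a theorem for all continuous monotone activations. Both results imply the lower bound $n+1$ for the width of universal approximators, due to Hanin and Sellke \cite{HS} and Johnson \cite{Johnson}. The number $n$ cannot simply be increased, since width $n+1$ suffices for all disjoint compact sets \cite{HS,YZZ}. Larger lower bounds are known for vector-valued approximation \cite{CW,Hwang,KMP}, but classification needs only one output. For related limits of narrow residual networks, see \cite{KKW,ZZY}.

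The degree argument stops at the first layer that can fold the space. One ReLU layer with $n+1$ neurons can replace a coordinate by its absolute value, and a few such folds separate the Hopf link \cite{RenLim}. This leaves two questions. Is it enough to exceed width $n$ from time to time, if we may do so as often as we like? Can repeated folding separate every link?

We answer both in the negative. Call a hidden layer \emph{wide} if it has $n+1$ neurons and \emph{narrow} if it has at most $n$.

\medskip\noindent\textbf{Result 1.} \emph{Let $\ell\ge1$ and $n\ge16\cdot3^{\ell-1}+10$. There are disjoint compact polyhedra $A,B\subset\R^n$ that are not classified by any DNN $\R^n\to\R^{n'}$, $n'<n$, of width at most $n+1$ in which at most $\ell$ consecutive layers are wide. Here the wide layers use ReLU and the narrow layers use any continuous monotone activations.}
\medskip

The depth, the weights and the total number of wide layers are unrestricted. The theorems of \cite{Yang,RenLim} concern networks with no wide layer at all. Result 1 shows, for example, that ReLU networks with alternating widths $n+1,n,n+1,n,\dots$ are not universal when $n\ge26$. Universality at width $n+1$ requires $\log_3n-O(1)$ consecutive wide layers.

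For the second question, define a \emph{$D$-lap layer} to be a continuous map
\[
(y,t)\longmapsto(y,g(y,t)),\qquad y\in\R^{n-1},\ t\in\R,
\]
such that for each $y$ the real line is a union of at most $D$ intervals on which $g(y,\cdot)$ is monotone. The dependence on $y$ is otherwise arbitrary, and may be computed by a network of any size. Multiplicative gates and polynomial coupling layers are examples. Let $\kappa(n,D)$ be the least $k$ for which some pair of disjoint compact polyhedra of dimension at most $k$ in $\R^n$ is classified by no composition of homeomorphisms of $\R^n$ and $D$-lap layers followed by a linear map to a lower dimension.

\medskip\noindent\textbf{Result 2.} \emph{For $D\ge1$ and $n\ge4D+14$,}
\[
n-1-\Big\lfloor\frac{n-1}{D+2}\Big\rfloor\ \le\ \kappa(n,D)\ \le\ n-1-\Big\lfloor\frac{n-6}{D+2}\Big\rfloor .
\]
The two bounds differ by at most two, and by at most one if $D\ge3$.
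\medskip

Since nonzero degree alone does not survive folding, we construct a link with two further properties. Steenrod squares tie many of its linking numbers together, so that they cannot be removed one at a time. Removing them all at once forces a long alternation along a line, which the layers above cannot produce.

Several ingredients have classical origins. The pairs of projective planes in Section \ref{sec:special} are due to Cartan \cite{Cartan}; see also Massey \cite{Massey}. Our towers carry higher-order linking in the spirit of Milnor \cite{Milnor} and Koschorke \cite{Koschorke}. The detection of linking by alternating collinear points goes back to Pannwitz \cite{Pannwitz}. Strings of cells joined by Hopf maps are familiar from the homotopy classification of polyhedra \cite{BH}.

Section \ref{sec:links} introduces rigid links, and Section \ref{sec:special} constructs them. Section \ref{sec:insep} proves that they are inseparable under the maps above. Results 1 and 2 are deduced in Section \ref{sec:app}.

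\section{Links and rigid link pairs}\label{sec:links}

All homology and cohomology is singular, with coefficients in $\F$. Throughout, $n\ge2$, and $\cA,\cB$ are compact metric spaces.

\begin{definition}
A \emph{link map} is a continuous map $f:\cA\sqcup\cB\to\R^n$ with $f(\cA)\cap f(\cB)=\emptyset$. Its \emph{linking class} $\lambda(f)\in H^{n-1}(\cA\times\cB)$ is the pullback of the generator of $H^{n-1}(S^{n-1})$ by the Gauss map
\[
(a,b)\longmapsto\frac{f(b)-f(a)}{\|f(b)-f(a)\|}.
\]
\end{definition}

The linking class is unchanged by homotopies through link maps, and hence by small perturbations. It is zero if $f$ takes its values in a hyperplane, since the Gauss map is then not onto.

By a \emph{near-homeomorphism} we mean a locally uniform limit of homeomorphisms of $\R^n$. Affine self-maps of $\R^n$ are near-homeomorphisms. So are coordinatewise continuous monotone maps, because $\mu(t)+\varepsilon t$ is a homeomorphism of $\R$ when $\mu$ is continuous and nondecreasing.

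\begin{proposition}\label{prop:homeo}
If $\phi$ is a near-homeomorphism and $\phi f$ is a link map, then $\lambda(\phi f)=\lambda(f)$.
\end{proposition}

\begin{proof}
After a small perturbation, $\phi$ is a homeomorphism. It then induces a homeomorphism of the space of ordered pairs of distinct points in $\R^n$. This space is homotopy equivalent to $S^{n-1}$, so its only nonzero class of degree $n-1$ is preserved.
\end{proof}

Call $\theta\in H^{n-1}(\cA\times\cB)$ \emph{stable} if $\Sq^i\theta=0$ for all $i>0$. The stable classes form a vector space that contains every linking class. For $\alpha\in H_*(\cA)$ and $\beta\in H_*(\cB)$, put
\[
\theta(\alpha,\beta)=\theta(\beta,\alpha)=\langle\theta,\alpha\times\beta\rangle .
\]
Let $\Sq_e:H_j\to H_{j-e}$ be the operation dual to $\Sq^e$.

\begin{lemma}\label{lem:adjoint}
Let $\theta$ be stable and $\dim\alpha+\dim\beta=n-1+e$. Then
\[
\theta(\Sq_e\alpha,\beta)=\theta(\alpha,\Sq_e\beta)
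\]
for $e=1,2$. The same holds for $e=4$ if $\Sq_3$ and $\Sq_2\Sq_2$ vanish on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
The Cartan formula gives $\sum_{i=0}^e\theta(\Sq_i\alpha,\Sq_{e-i}\beta)=0$. This is the assertion for $e=1$. For $e=2$ the middle term equals $\theta(\alpha,\Sq_1\Sq_1\beta)=0$. For $e=4$ the terms $i=1,3$ vanish, and the term $i=2$ equals $\theta(\alpha,\Sq_2\Sq_2\beta)=0$.
\end{proof}

We write $\cX_i=\cA$ for odd $i$ and $\cX_i=\cB$ for even $i$.

\begin{definition}\label{def:short}
Let $u,v$ be stable classes. Put $\theta_i=u$ for odd $i$ and $\theta_i=v$ for even $i$. The pair $(u,v)$ is \emph{$(m,b)$-short} if there are open sets $U_i\subset\cX_i$ for $1\le i\le m+1$, and compact sets $F_i\subset U_i$ for $2\le i\le m+1$, such that $U_1=\cA$, $U_{m+1}=\emptyset$, and the pairing
\[
\theta_i:H_*(U_i)\times H_*(\cX_{i+1}\setminus F_{i+1})\longrightarrow\F
\]
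has rank at most $b$ for $1\le i\le m$.
\end{definition}

Informally, apart from $b$ exceptions, $\theta_i$ links cycles in $U_i$ only with cycles that meet $U_{i+1}$, and after $m$ steps nothing is left.

\begin{definition}\label{def:rigid}
A link map $f$ is \emph{$(m,b)$-rigid} if there is a linear functional $c$ on the stable classes such that $c(\lambda(f))=1$ and no $(m,b)$-short pair $(u,v)$ satisfies $c(u)=c(v)=1$.
\end{definition}

The number $c(\lambda(f))$ will take over the role played by the degree in \cite{Yang}.

\section{A special link pair}\label{sec:special}

\begin{theorem}\label{thm:rigid}
Let $m\ge2$, $r\ge4$ and $(m+1)r\le n-6$, and put $k=n-1-r$. For every $b\ge0$ there is an $(m,b)$-rigid link map $f:\cA\sqcup\cB\to\R^n$, where $\cA$ and $\cB$ have the homotopy types of finite complexes of dimension at most $k$.
\end{theorem}

We assemble the link from compact pieces in Euclidean space, each coloured $\cA$ or $\cB$. Pieces of different colours are disjoint. A \emph{door through} a piece $Y$ is an embedded closed disc with two properties. Its boundary lies in a piece of the other colour. Its interior meets the union of all pieces in just one point, its \emph{centre}, near which the disc and $Y$ are smooth, transverse and of complementary dimensions.

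\subsection{Elementary pairs}

\begin{lemma}\label{lem:elementary}
Let $e\in\{1,2,4\}$, $d\ge e$ and $n-1-d\ge2e$. There are disjoint pieces $X,Y\subset\R^n$ with the following properties.
\begin{enumerate}
\item Each is a sphere, called its bottom sphere, with one cell attached:
\[
X=S^d\cup D^{d+e},\qquad Y=S^{n-1-d-e}\cup D^{n-1-d}.
\]
Each has a top homology class, which $\Sq_e$ sends to the class of the bottom sphere.
\item There are two disjoint doors, one through each piece. Each is bounded by the bottom sphere of the other piece.
\end{enumerate}
We denote this pair by $V(e,d)$.
\end{lemma}

\begin{proof}
Let $\mathbb K$ be the real, complex or quaternionic numbers, of real dimension $e$. The traceless Hermitian $3\times3$ matrices over $\mathbb K$ of norm one form a sphere $S^{3e+1}$. Those whose two smallest eigenvalues coincide form a projective plane $P\cong\mathbb KP^2$, disjoint from $-P$.

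Let $\Delta\subset S^{3e+1}$ consist of the block matrices $\operatorname{diag}(2a,\,S-aI_2)$, where $S$ is traceless Hermitian with eigenvalues in $[-3a,3a]$ and $a>0$. This is a spherical cap of dimension $e+1$. It meets $-P$ exactly in its boundary, which is a projective line of $-P$. It meets $P$ only at $S=0$. This intersection is transverse, since the tangent space of $P$ there consists of the off-diagonal blocks. The caps $\Delta$ and $-\Delta$ are disjoint.

Put $i=d-e$ and $j=n-1-d-2e$. In the join $S^n=S^{i-1}*S^{3e+1}*S^{j-1}$, where $S^{-1}=\emptyset$, take
\[
X=S^{i-1}*P,\qquad Y=(-P)*S^{j-1},
\]
with doors $\Delta*S^{j-1}$ and $S^{i-1}*(-\Delta)$. The generator of $H^e(\mathbb KP^2)$ has nonzero square, and $\Sq^e$ commutes with suspension. This gives (1). Finally, remove from $S^n$ a point outside these sets.
\end{proof}

\subsection{Towers}

Put $r_1=r+1$ if $r$ divides $n-1$, and $r_1=r$ otherwise. Put $r_i=r$ for $2\le i\le m$, and
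\[
p_i=r_1+\dots+r_i,\qquad q_i=n-1-p_i,\qquad \Pi_i=S^{r_1}\times\dots\times S^{r_{i-1}},
\]
with $p_0=0$ and $\Pi_1$ a point. The hypotheses give $p_m+4\le k$ and $q_m\ge r+4$. For $1\le i<m$, reduction modulo $r$ shows that
\begin{equation}\label{eq:sums}
q_{i+1}\ \text{is not the sum of a subfamily of }r_1,\dots,r_i.
\end{equation}

For $1\le i\le m$, let $(Y_i,Z_i)$ be the pair $V(4,r_i)$ in $\R^{n-p_{i-1}}$. The cells of $Y_i$ have dimensions $r_i$ and $r_i+4$, and those of $Z_i$ have dimensions $q_i-4$ and $q_i$. Give $Z_i$ the colour $\cX_i$, and $Y_i$ the colour $\cX_{i+1}$.

We build configurations $\mathcal T_i\subset\R^{n-p_{i-1}}$ by downward induction. The configuration $\mathcal T_m$ consists of $Y_m$, $Z_m$ and the door through $Y_m$. Suppose that $\mathcal T_{i+1}\subset\R^{n-p_i}=\R\times\R^{q_i}$ has been built. All its pieces and doors have codimension at least two. A generic ray from a generic point of $Z_{i+1}$ therefore meets $\mathcal T_{i+1}$ only at its initial point. After a similarity, this ray is $[1,\infty)\times\{0\}$, and $\mathcal T_{i+1}$ lies within distance $1/2$ of $(1,0)$.

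In a small neighbourhood of the centre of the door through $Z_i$, choose coordinates $(\xi,\eta)\in\R^{r_i+1}\times\R^{q_i}$, with $|\xi|,|\eta|<2$, in which $Z_i=\{\xi=0\}$ and the door is $\{\eta=0\}$. Let $\mathcal T_i$ consist of the following:
\begin{itemize}
\item $Y_i$, $Z_i$ and the door through $Y_i$;
\item the preimages of the pieces of $\mathcal T_{i+1}$ under $(\xi,\eta)\mapsto(|\xi|,\eta)$, which are their products with $S^{r_i}$, together with a copy of each door of $\mathcal T_{i+1}$ over one point of $S^{r_i}$;
\item the door through $Z_i$ with the disc $|\xi|<1$ removed, now regarded as a piece of colour $\cX_{i+1}$.
\end{itemize}
The last piece is a cylinder joining the bottom sphere of $Y_i$ to $S^{r_i}\times\mathrm{pt}\subset S^{r_i}\times Z_{i+1}$. By the choice of the ray, it misses the other colour and all remaining doors.

The \emph{tower} is $\mathcal T_1\subset\R^n$. Its pieces have dimension at most $k$, and they include $\Pi_i\times Z_i$ and $\Pi_i\times Y_i$. Define
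\[
z_i=\mathrm{pt}\times[Z_i],\qquad y_i=[\Pi_i]\times\Sq_4[Y_i],
\]
of dimensions $q_i$ and $p_i$. Steenrod squares of positive degree vanish on a product of spheres, so the construction gives:
\begin{itemize}
\item[(T1)] There is a door through $\Pi_i\times Y_i$ whose boundary represents $\Sq_4z_i$.
\item[(T2)] $\Sq_4[\Pi_i\times Y_i]=y_i$, and $\Sq_1,\Sq_2,\Sq_3$ vanish on $[\Pi_i\times Y_i]$ and on $z_i$.
\item[(T3)] For $i<m$, the class $y_i$ is homologous within its colour to $[\Pi_{i+1}]\times\mathrm{pt}$ in $\Pi_{i+1}\times Z_{i+1}$.
\end{itemize}

\subsection{Tying the towers together}

Doors through two different pieces $Y,Y'$ of the same colour and the same dimension $p$ can be \emph{joined} as follows. Choose an arc from a point of $Y$ near the first centre to a point of $Y'$ near the second, avoiding all doors and otherwise avoiding all pieces. Form the connected sum $Y\#Y'$ by a thin tube along this arc. Next choose a smooth arc in $Y\#Y'$ from one centre to the other through the tube. The small normal spheres of $Y\#Y'$ along it form a cylinder, whose two ends can be taken in the two doors. Extend this cylinder by the outer parts of the doors, and give it the colour opposite to that of $Y$.

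The two colours remain disjoint, and the boundaries of the two doors become homologous within their colour. The pinch map $Y\#Y'\to Y\vee Y'$ sends the top class to $[Y]+[Y']$ and is an isomorphism on homology in degrees below $p$. Therefore
\begin{equation}\label{eq:sum}
\Sq_e[Y\#Y']=\Sq_e[Y]+\Sq_e[Y']\qquad(e>0).
\end{equation}
Three doors are joined in the same way. All our pieces and doors have codimension at least two, so disjoint groups of doors can be joined independently.

Fix a power of two $N>mb$. Choose $d_0\in\{r,r+1\}$ different from all $q_i-4$. For each $\nu\in\mathbb Z/N$, place the following in disjoint balls of $\R^n$:
\begin{itemize}
\item a tower, with classes $z_{i,\nu}$ and $y_{i,\nu}$;
\item a copy of $V(e,d)$ for each $e\in\{1,2\}$ and $r\le d\le k-e$;
\item a copy of $V(4,d_0)$.
\end{itemize}
In these elementary pairs, $X$ has colour $\cA$ and $Y$ has colour $\cB$.

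We sort the doors into groups $\mathsf A(d,\nu)$ for $r<d\le k$, and $\mathsf B(d,\nu)$ for $r\le d<k$. The doors of $\mathsf A(d,\nu)$ pass through pieces of colour $\cA$ and dimension $d$. Those of $\mathsf B(d,\nu)$ pass through pieces of colour $\cB$ and dimension $n-1-d$. The doors of the objects with index $\nu$ are assigned as follows.
\[
\begin{array}{l|c|c}
&\text{door through colour }\cB&\text{door through colour }\cA\\ \hline
V(e,d),\ e=1,2&\mathsf B(d,\nu)&\mathsf A(d+e,\nu)\\
V(4,d_0)&\mathsf B(d_0,\nu)&\mathsf A(d_0+4,\nu+1)\\
\Pi_i\times Y_i,\ i\text{ odd}&\mathsf B(q_i-4,\nu)&\\
\Pi_i\times Y_i,\ i\text{ even}&&\mathsf A(p_i+4,\nu)
\end{array}
\]
Count the tower doors as having $e=4$. Each group then has exactly one door with $e=1$, at most one with $e=2$, and at most one with $e=4$. The last assertion uses the choice of $d_0$ and the inequality $p_i\ge2r>d_0$ for even $i$.

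Join the doors in each group. Let $\cA$ and $\cB$ be the spaces obtained from the pieces of the respective colours by attaching the cylinders along their ends, and let $f$ be the resulting link map. All pieces and cylinders have dimension at most $k$.

Each group determines two homology classes of opposite colours. Its \emph{top class} is that of its connected sum, and its \emph{sphere class} is the common class of the boundaries of its doors. Suppose that the two doors of one of the copies of $V(e,d)$ belong to groups $G$ and $G'$. By \eqref{eq:sum}, $\Sq_e$ sends the top class of $G$ to the sphere class of $G'$, and conversely. In particular, every sphere class lies in the image of $\Sq_1$. Likewise, $\Sq_4$ sends the top class of the group containing the $i$th door of tower $\nu$ to $y_{i,\nu}$. The operations $\Sq_3$ and $\Sq_2\Sq_2$ vanish on all top classes.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
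\emph{The functional $c$.} Let $\theta$ be stable. To each family of groups $\mathsf A(d,\cdot)$ or $\mathsf B(d,\cdot)$ associate an $N\times N$ matrix. Its $(\nu,\mu)$ entry is the value of $\theta$ on the class of colour $\cA$ of group $\nu$ and the class of colour $\cB$ of group $\mu$.

Apply Lemma \ref{lem:adjoint} to the top classes of $\mathsf A(d+e,\nu)$ and $\mathsf B(d,\mu)$, for $e=1,2$. It shows that the matrices of $\mathsf B(d,\cdot)$ and $\mathsf A(d+e,\cdot)$ are equal. These equalities connect all the families, so there is a single matrix $M(\theta)$. The same lemma with $e=4$, applied to the top classes of $\mathsf A(d_0+4,\nu+1)$ and $\mathsf B(d_0,\mu)$, gives
\[
M(\theta)_{\nu\mu}=M(\theta)_{\nu+1,\mu+1}.
\]
Thus $M(\theta)$ is circulant. Define $c(\theta)$ to be its row sum. Since $N$ is a power of two, the circulant matrices form the local ring $\F[x]/(x-1)^N$. Hence
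\begin{equation}\label{eq:invertible}
c(\theta)=1\quad\Longrightarrow\quad M(\theta)\text{ is invertible}.
\end{equation}
A sphere class bounds a door that meets the connected sum of its own group transversely in one point, and misses the other connected sums of that colour. So $M(\lambda(f))$ is the identity, and $c(\lambda(f))=1$.

\emph{One step along the towers.} Apply Lemma \ref{lem:adjoint} with $e=4$ to $z_{i,\nu}$ and the top class of the group containing the $i$th door of tower $\mu$. By (T1) and (T2),
\begin{equation}\label{eq:matrix}
\big(\theta(z_{i,\nu},y_{i,\mu})\big)_{\nu,\mu}\ \text{is $M(\theta)$ or its transpose}\qquad(1\le i\le m).
\end{equation}
For $\zeta\in H_{q_i}(\cX_i)$, let $\theta/\zeta\in H^{p_i}(\cX_{i+1})$ be the class $\theta(\zeta,\cdot)$. For $i<m$, let $w_{i+1}$ be the sum of the classes $[\Pi_{i+1}\times Z_{i+1}]$ over all $N$ towers. We claim that
\begin{equation}\label{eq:cap}
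(\theta/z_{i,\nu})\frown w_{i+1}=\sum_\mu\theta(z_{i,\nu},y_{i,\mu})\,z_{i+1,\mu}.
\end{equation}
In tower $\mu$, the group $H_{p_i}(\Pi_{i+1}\times Z_{i+1})$ is spanned by $[\Pi_{i+1}]\times\mathrm{pt}$ and by classes $h\times\Sq_4[Z_{i+1}]$. Classes $h\times[Z_{i+1}]$ do not occur in this dimension, by \eqref{eq:sums}. Lemma \ref{lem:adjoint} gives
\[
\theta(z_{i,\nu},h\times\Sq_4[Z_{i+1}])=\theta(\Sq_4z_{i,\nu},h\times[Z_{i+1}])=0,
\]
because the sphere class $\Sq_4z_{i,\nu}$ lies in the image of $\Sq_1$, while $\Sq_1(h\times[Z_{i+1}])=0$. By (T3), the restriction of $\theta/z_{i,\nu}$ to this copy of $\Pi_{i+1}\times Z_{i+1}$ is therefore $\theta(z_{i,\nu},y_{i,\mu})$ times the top cohomology class of $\Pi_{i+1}$. This proves \eqref{eq:cap}.

\emph{Rigidity.} Suppose that $(u,v)$ is $(m,b)$-short and $c(u)=c(v)=1$. Use the notation of Definition \ref{def:short}. For $x\in\F^N$ write $z_i(x)=\sum_\nu x_\nu z_{i,\nu}$, and put
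\[
E_i=\{x\in\F^N:\ z_i(x)\text{ lies in the image of }H_*(U_i)\to H_*(\cX_i)\}.
\]
Then $E_1=\F^N$. Choose a linear lift $E_i\to H_{q_i}(U_i)$. By the rank condition, there is a subspace $E_i'\subset E_i$ of codimension at most $b$ such that $\theta_i/z_i(x)$ vanishes on $\cX_{i+1}\setminus F_{i+1}$ for all $x\in E_i'$.

Let $i<m$. The open sets $U_{i+1}$ and $\cX_{i+1}\setminus F_{i+1}$ cover $\cX_{i+1}$. By excision, $(\theta_i/z_i(x))\frown w_{i+1}$ comes from $H_*(U_{i+1})$ for all $x\in E_i'$. By \eqref{eq:invertible}--\eqref{eq:cap}, an invertible matrix thus maps $E_i'$ into $E_{i+1}$. It follows that
\[
\dim E_m'\ge N-mb>0.
\]
Since $F_{m+1}$ is empty, $\theta_m/z_m(x)=0$ for some $x\ne0$. This contradicts \eqref{eq:invertible} and \eqref{eq:matrix}.
\end{proof}

\section{Inseparability of rigid links under folding maps}\label{sec:insep}

A folding map can change the linking class. We show that the maps of interest cannot change the value of $c$, by verifying the hypothesis of the next lemma.

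\begin{lemma}\label{lem:four}
Let $f$ be $(m,b)$-rigid, and let $f'$ be another link map on $\cA\sqcup\cB$. Suppose that there are $(m,b)$-short pairs $(u,v)$ and $(u',v')$ with
\begin{equation}\label{eq:four}
u+u'=v+v'=\lambda(f),\qquad u+v=\lambda(f').
\end{equation}
Then $f'$ is $(m,b)$-rigid.
\end{lemma}

\begin{proof}
Use the same functional $c$. If $c(\lambda(f'))=0$, then $c(u)=c(v)$ and $c(u')=c(v')=c(u)+1$. One of the two short pairs then contradicts Definition \ref{def:rigid}.
\end{proof}

The sets required by Definition \ref{def:short} will come from the following observation. Let $K_1,K_2$ be compact metric spaces, put $K_{i+2}=K_i$, and let $R^+,R^-\subset K_1\times K_2$ be closed. Say that $x'\in K_{i+1}$ \emph{follows} $x\in K_i$ if $(x,x')\in R^+$ when $i$ is odd, or $(x',x)\in R^-$ when $i$ is even. A \emph{chain of length $j$} is a sequence $x_i\in K_i$, $1\le i\le j$, in which each point follows the preceding one. Let $W_j$ be the compact set of last points of such chains.

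\begin{lemma}\label{lem:chain}
Suppose that there is no chain of length $m+1$. There are $\eta_i>0$ such that the open $\eta_i$-neighbourhoods $U_i$ of $W_i$ in $K_i$ have the following properties: $U_1=K_1$, $U_{m+1}=\emptyset$, and for $i\le m$ all points that follow a point of $U_i$ lie in a compact set $F_{i+1}\subset U_{i+1}$.
\end{lemma}

\begin{proof}
We have $W_1=K_1$ and $W_{m+1}=\emptyset$. Choose the $\eta_i$ in decreasing order of $i$. The points that follow a point of the closed $\eta$-neighbourhood of $W_i$ form a compact set. As $\eta\to0$, these sets decrease to $W_{i+1}$, so one of them lies in $U_{i+1}$.
\end{proof}

\subsection{Layers with few laps}

\begin{proposition}\label{prop:laps}
Let $f$ be $(m,b)$-rigid, and let $\phi$ be an $(m-1)$-lap layer. If $\phi f$ is a link map, then it is $(m,b)$-rigid.
\end{proposition}

\begin{proof}
Write $f=(y,t)$ and $\phi f=(y,g)$, regarding $y,t,g$ as functions on $\cA\sqcup\cB$. For $(a,a')\in\cA\times\cB$ with $y(a)=y(a')$, we have $t(a)\ne t(a')$ and $g(a)\ne g(a')$. The zero set of $y(a')-y(a)$ thus splits into four disjoint compact sets:
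\[
\begin{array}{c|cc}
&t(a)<t(a')&t(a)>t(a')\\ \hline
g(a)>g(a')&R_u&R_v\\
g(a)<g(a')&R_{u'}&R_{v'}
\end{array}
\]
On a neighbourhood of $R_u$ that misses the other three sets, pull back the generator of $H^{n-1}(\R^{n-1},\R^{n-1}\setminus\{0\})$ by $y(a')-y(a)$. By excision this defines a class $u\in H^{n-1}(\cA\times\cB)$, which is stable and vanishes off $R_u$. Define $v,u',v'$ in the same way.

The preimages of the two poles under the Gauss map of $f$ are $R_u\cup R_{u'}$ and $R_v\cup R_{v'}$. Near either pole, a local coordinate pulls back to a positive multiple of $y(a')-y(a)$. So $\lambda(f)=u+u'=v+v'$. Similarly $\lambda(\phi f)=u+v$.

Along a chain for $(R^+,R^-)=(R_u,R_v)$, the function $y$ is constant, $t$ increases strictly, and $g$ alternately decreases and increases strictly. A chain of length $m+1$ would therefore require $m$ laps. So Lemma \ref{lem:chain} applies, and the resulting pairings in Definition \ref{def:short} are zero. The same holds for $(R_{u'},R_{v'})$. Both pairs are $(m,0)$-short, and Lemma \ref{lem:four} completes the proof.
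\end{proof}

\subsection{Short runs of wide layers}

A \emph{run of length $j\ge1$} is a map
\[
\phi=T_j\circ\ReLU\circ T_{j-1}\circ\dots\circ\ReLU\circ T_0:\R^n\to\R^n,
\]
where the $T_i$ are affine and each of the $j$ ReLU maps acts on $\R^{n+1}$.

We shall replace ReLU by a homeomorphism that creates few alternations along lines. For $\tau>0$, let
\[
C_\tau=\Big\{x\in(0,\infty)^{n+1}:\ \prod_ix_i\ge\tau\Big\}.
\]
This set is closed and strictly convex, with smooth boundary. Let $\rho_\tau$ be the nearest-point projection onto it, and put
\[
h_{\tau,\varepsilon}(x)=\rho_\tau(x)+\varepsilon\,(x-\rho_\tau(x)),\qquad\varepsilon>0.
\]
This map fixes $C_\tau$ and rescales each outward normal ray, so it is a homeomorphism of $\R^{n+1}$. ReLU is the nearest-point projection onto the nonnegative orthant. Hence $h_{\tau,\varepsilon}\to\ReLU$ locally uniformly as $\tau,\varepsilon\to0$.

For disjoint compact sets $Q_-,Q_+\subset\R^{n+1}$, let $\operatorname{alt}_s(Q_-,Q_+)$ be the largest length of a sequence of points that lie alternately in the two sets and occur in order on a polygonal path with at most $s$ segments. Clearly $\operatorname{alt}_3\le3\operatorname{alt}_1$.

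\begin{lemma}\label{lem:relu}
For fixed $Q_-,Q_+,\tau$ and all sufficiently small $\varepsilon$,
\[
\operatorname{alt}_1\big(h_{\tau,\varepsilon}(Q_-),h_{\tau,\varepsilon}(Q_+)\big)\le\operatorname{alt}_3(Q_-,Q_+).
\]
\end{lemma}

\begin{proof}
Suppose that, along a sequence $\varepsilon\to0$, there are alternating points $x_1^\varepsilon,\dots,x_L^\varepsilon$ whose images under $h_{\tau,\varepsilon}$ lie in order on a line. Pass to a subsequence with $x_i^\varepsilon\to x_i$. It suffices to find a path with at most three segments through $x_1,\dots,x_L$ in this order.

The points $\rho_\tau(x_i)$ lie in order on the segment from $p=\rho_\tau(x_1)$ to $p'=\rho_\tau(x_L)$. The distance to $C_\tau$ is convex along every line, and
\[
\dist(h_{\tau,\varepsilon}(x),C_\tau)=\varepsilon\dist(x,C_\tau).
\]
Consequently the numbers $\dist(x_i,C_\tau)$ are first nonincreasing and then nondecreasing. If $p=p'$, the $x_i$ coincide or lie on one normal ray, and two segments suffice.

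If $p\ne p'$, the open segment $(p,p')$ lies in the interior of $C_\tau$. For small $\varepsilon$, the approximating lines thus meet $C_\tau$ near the midpoint of this segment. By convexity, the distances are nonincreasing for the indices with $\rho_\tau(x_i)=p$, and nondecreasing for those with $\rho_\tau(x_i)=p'$. For all other indices, $x_i=\rho_\tau(x_i)$. The path with vertices $x_1,p,p',x_L$ has the required property.
\end{proof}

\begin{proposition}\label{prop:run}
For all $n,m$ there is a number $b=b(n,m)$ with the following property. Let $f$ be $(m,b)$-rigid, and let $\phi$ be a run of length $j$ with $4\cdot3^{j-1}\le m$. If $\phi f$ is a link map, then it is $(m,b)$-rigid.
\end{proposition}

\begin{proof}
\emph{A homeomorphism above the run.} A small perturbation does not change $\lambda(\phi f)$, so we may assume that all $T_i$ have full rank. Let $\pi:\R^{n+1}\to\R^n$ forget the last coordinate, which we call vertical. Write $T_0(x)=\widehat T_0(x,0)$ and $T_j=\pi\widehat T_j$, with invertible affine maps $\widehat T_0,\widehat T_j$ of $\R^{n+1}$. Then $\phi(x)=\pi\Phi(x,0)$, where $\Phi$ is a composition of invertible affine maps and $j$ ReLU maps of $\R^{n+1}$.

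Let $K\subset\R^n$ be a closed ball about the origin that contains the image of $f$. Choose $\delta>0$ so small that
\begin{equation}\label{eq:apart}
\pi H\big(f(\cA)\times[-\delta,\delta]\big)\cap\pi H\big(f(\cB)\times[-\delta,\delta]\big)=\emptyset
\end{equation}
holds for $H=\Phi$. Now let $H$ be obtained from $\Phi$ by replacing the ReLU maps, from first to last, by $h_{\tau,\varepsilon_1},\dots,h_{\tau,\varepsilon_j}$. It is a homeomorphism. If all the parameters are small, then \eqref{eq:apart} still holds, and $\pi H(f,0)$ has linking class $\lambda(\phi f)$.

The sets $K\times\{-\delta\}$ and $K\times\{\delta\}$ lie on opposite sides of a hyperplane, so $\operatorname{alt}_3\le4$ for them. Choose $\varepsilon_1,\dots,\varepsilon_j$ successively according to Lemma \ref{lem:relu}. Using $\operatorname{alt}_3\le3\operatorname{alt}_1$ at every step after the first, we obtain
\begin{equation}\label{eq:alt}
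\operatorname{alt}_1\big(H(K\times\{-\delta\}),H(K\times\{\delta\})\big)\le4\cdot3^{j-1}\le m.
\end{equation}

\emph{Four classes.} Two null-homotopies $\mathsf P,\mathsf Q$ of a map $\Omega\to S^n$ define a map from the suspension of $\Omega$ to $S^n$. They hence define a difference class $d(\mathsf P,\mathsf Q)\in H^{n-1}(\Omega)$. This class is killed by all positive Steenrod squares, and
\[
d(\mathsf P,\mathsf Q)+d(\mathsf Q,\mathsf R)=d(\mathsf P,\mathsf R).
\]
Let $\gamma_s(x,x')\in S^n$ be the direction of $H(x',s)-H(x,-s)$, defined when $s\ne0$ or $x\ne x'$. By \eqref{eq:apart}, the map $\gamma_s\circ(f\times f)$ on $\cA\times\cB$ avoids both poles for $|s|\le\delta$. For $s=0$ it has four null-homotopies:
\begin{itemize}
\item $\mathsf N$ and $\mathsf S$, taken in the contractible complements of the north pole and the south pole, respectively;
\item $\mathsf P_+$ and $\mathsf P_-$, which first move $s$ from $0$ to $\delta$ or $-\delta$, respectively, and then contract $x$ and $x'$ linearly to the origin.
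\end{itemize}
Put
\[
u=d(\mathsf P_+,\mathsf N),\quad v=d(\mathsf P_+,\mathsf S),\quad
u'=d(\mathsf P_-,\mathsf N),\quad v'=d(\mathsf P_-,\mathsf S).
\]
The complement of the two poles retracts onto the equator, and $d(\mathsf N,\mathsf S)$ is the pullback of the generator of its cohomology. Hence $u+v=\lambda(\phi f)$.

Next, $u+u'=v+v'=d(\mathsf P_+,\mathsf P_-)$. The map defining this class factors through $H\times H$, acting on pairs of distinct points in $\R^{n+1}$. As in Proposition \ref{prop:homeo}, the class is unchanged when $H$ is replaced by the identity. In that case $\mathsf P_+$ avoids the south pole and $\mathsf P_-$ avoids the north pole, so the class is $\lambda(f)$. This proves \eqref{eq:four} with $f'=\phi f$.

\emph{Shortness.} Let $R^+,R^-\subset K\times K$ be the preimages of the north and south poles under $\gamma_\delta$. On $(K\times K)\setminus R^+$, the map $\gamma_\delta$ has two null-homotopies: the linear contraction, and one that avoids the north pole. Since the first stage of $\mathsf P_+$ avoids the poles, $u$ is the pullback of their difference class by $f\times f$. Similarly, $v$ is pulled back from $(K\times K)\setminus R^-$.

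A chain $x_1,x_2,\dots$ for $(R^+,R^-)$ gives points
\[
H(x_1,-\delta),\ H(x_2,\delta),\ H(x_3,-\delta),\ \dots
\]
in increasing order on a vertical line. By \eqref{eq:alt}, there is no chain of length $m+1$. Lemma \ref{lem:chain} provides sets $\widetilde U_i,\widetilde F_i\subset K$. Let $U_i,F_i\subset\cX_i$ be their preimages under $f$.

For odd $i$, the product $\widetilde U_i\times(K\setminus\widetilde F_{i+1})$ misses $R^+$. For even $i$, the product in the opposite order misses $R^-$. The pairing in Definition \ref{def:short} therefore factors through $H_*(\widetilde U_i)$, and its rank is at most $\dim H_*(\widetilde U_i)$.

For fixed $n,j,i$, the sets $\widetilde U_i$ belong to a single semialgebraic family. Its parameters are the coefficients of the affine maps, the radius of $K$, and $\tau,\varepsilon_1,\dots,\varepsilon_j,\delta,\eta_i$. By Hardt's theorem \cite{Hardt}, the members of a semialgebraic family have only finitely many homeomorphism types, and each member has finite-dimensional homology. Since $i,j\le m$, the ranks are bounded by a number $b(n,m)$ that is independent of $f$ and $\phi$.

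Thus $(u,v)$ is $(m,b)$-short. Replacing $\delta$ by $-\delta$ gives the same for $(u',v')$, and Lemma \ref{lem:four} applies.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge2$, $r\ge4$ and $(m+1)r\le n-6$. There are disjoint compact polyhedra $A,B\subset\R^n$ of dimension at most $n-1-r$ with the following property. Let $G$ be any finite composition of
\begin{enumerate}
\item near-homeomorphisms of $\R^n$,
\item $(m-1)$-lap layers,
\item runs of length $j$ with $4\cdot3^{j-1}\le m$.
\end{enumerate}
Then $TG(A)\cap TG(B)\ne\emptyset$ for every affine map $T:\R^n\to\R^{n'}$ with $n'<n$.
\end{theorem}

\begin{proof}
Take $b=b(n,m)$ from Proposition \ref{prop:run}, and then $f$ from Theorem \ref{thm:rigid}. Choose disjoint compact polyhedral neighbourhoods of $f(\cA)$ and $f(\cB)$, and let $A,B$ be their $(n-1-r)$-skeleta. By cellular approximation, $f$ is homotopic through link maps to a map sending $\cA$ into $A$ and $\cB$ into $B$. Replace $f$ by this map, which is still rigid.

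Suppose that $TG$ classifies $A$ and $B$. Regard $\R^{n'}$ as a subspace of $\R^n$, so that $T$ is a near-homeomorphism. Every partial composition, applied to $f$, is a link map, because an intersection would persist to the output. By Propositions \ref{prop:homeo}, \ref{prop:laps} and \ref{prop:run}, all these link maps are $(m,b)$-rigid. In particular $\lambda(TGf)\ne0$. This is impossible, since $TGf$ takes its values in a hyperplane.
\end{proof}

\section{Applications to classification and approximation}\label{sec:app}

A DNN is a map
\[
Net=T_L\circ\sigma_L\circ T_{L-1}\circ\dots\circ\sigma_1\circ T_0,
\]
with affine maps $T_i$ and coordinatewise activations $\sigma_i$. Let $\mathcal N(n,\ell)$ be the class of DNNs with $n$ inputs and width at most $n+1$ in which at most $\ell$ consecutive layers are wide, the wide layers use ReLU, and the narrow layers use continuous monotone activations. The following is Result 1.

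\begin{theorem}\label{thm:width}
Let $\ell\ge1$ and $n\ge16\cdot3^{\ell-1}+10$. There are disjoint compact polyhedra $A,B\subset\R^n$ such that $Net(A)\cap Net(B)\ne\emptyset$ for every $Net\in\mathcal N(n,\ell)$ with fewer than $n$ outputs.
\end{theorem}

\begin{proof}
Add unused neurons so that each narrow layer has exactly $n$ neurons, and cut the network at these layers. It becomes a composition of affine self-maps of $\R^n$, coordinatewise monotone maps and runs of length at most $\ell$, followed by a projection to the output space. Apply Theorem \ref{thm:main} with $m=4\cdot3^{\ell-1}$ and $r=4$.
\end{proof}

An activation on the output, as in \cite{Yang}, does not affect the conclusion. As in that paper, failure of classification gives failure of approximation.

\begin{corollary}
Under the same assumptions, there is a continuous function $f$ from the closed unit ball of $\R^n$ to $[-1,1]$ such that
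\[
\sup_{\|x\|\le1}|Net(x)-f(x)|\ge1
\]
for every scalar-valued $Net\in\mathcal N(n,\ell)$. Thus no such network approximates $f$ better than the zero function does.
\end{corollary}

\begin{proof}
Scale $A\cup B$ into the ball, and take $f=1$ on $A$ and $f=-1$ on $B$. The network has the same value at some point of $A$ and some point of $B$. At one of these points its error is at least $1$.
\end{proof}

The next theorem is Result 2.

\begin{theorem}\label{thm:laps}
For $D\ge1$ and $n\ge4D+14$,
\[
n-1-\Big\lfloor\frac{n-1}{D+2}\Big\rfloor\le\kappa(n,D)\le n-1-\Big\lfloor\frac{n-6}{D+2}\Big\rfloor .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main} with $m=D+1$ and $r=\lfloor(n-6)/(D+2)\rfloor\ge4$.

For the lower bound, let $A,B$ be disjoint compact polyhedra of dimension at most $k$, where $(D+2)(n-1-k)>n-1$. Triangulate $\R^n$ so that $A$ and $B$ are subcomplexes whose simplices have diameter less than $\dist(A,B)/3$. A sufficiently small movement of their vertices extends to a homeomorphism of $\R^n$ and preserves this inequality. Make such a movement generic. Then the projections to $\R^{n-1}$ of any $D+2$ pairwise disjoint simplices of $A\cup B$ have no common point, since their codimensions add up to more than $n-1$.

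Points that lie in order on a line, alternately in $A$ and $B$, are at mutual distance at least $\dist(A,B)$. They therefore lie in pairwise disjoint simplices. It follows that the label changes at most $D$ times along each line $\{y\}\times\R$.

For each $y$ there is thus a polynomial in $t$ of degree at most $D$ that is positive at the points of $A$ on this line and negative at the points of $B$. By compactness, the same polynomial works for nearby $y$. A partition of unity gives a continuous function
\[
g(y,t)=\sum_{i=0}^Da_i(y)t^i
\]
that is positive on $A$ and negative on $B$. The map $(y,t)\mapsto(y,g(y,t))$ is a $D$-lap layer, and its last coordinate classifies the two sets.
\end{proof}

Skip connections do not by themselves remove the obstruction.

\begin{corollary}
If $j\ge1$ and $n\ge4j+18$, some pair of disjoint compact polyhedra in $\R^n$ is classified by no network built from affine self-maps of $\R^n$ and residual blocks
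\[
x\longmapsto x+\Big(\sum_{i=1}^jc_i\,\ReLU(w_i\cdot x+b_i)\Big)v,\qquad v\in\R^n,
\]
followed by an affine map to a lower dimension.
\end{corollary}

\begin{proof}
If $v\ne0$, choose linear coordinates in which $v$ is the last basis vector. The block is then a $(j+1)$-lap layer. Apply Theorem \ref{thm:main} with $m=j+2$ and $r=4$.
\end{proof}

\section{A summary}

We have extended the linking obstruction from networks of width $n$ to ReLU networks with arbitrarily many layers of width $n+1$, provided that these occur in short runs. We have also found, to within two, the dimension of data at which layers with $D$ laps begin to fail. The degree is replaced by a functional on linking classes that these folding maps preserve.

Three questions remain. Theorem \ref{thm:width} starts at $n=26$, and we do not know the least dimension in which isolated wide layers fail. We do not know whether the logarithmic lower bound on the run length has the right order, or whether any run length depending only on $n$ suffices for all data. Finally, Lemma \ref{lem:relu} uses the fact that ReLU is a projection onto a convex set, so our proof does not cover wide layers with leaky ReLU or sigmoid activations.

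\end{document}
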